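\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\al}{\alpha}
\newcommand{\sg}{\sigma}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Optimal Control of Hybrid Stochastic SIS Networks with Per-Patient Costs: Monotone Feedback and Polynomial-Time Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
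\maketitle

\begin{abstract}
This work concerns discounted optimal treatment of an SIS epidemic in $n$ groups joined by an arbitrary contact network, with regime switching and with white noise in the within-group contact rates. Treatment is paid for per patient, the groups share no budget constraint, and the horizon is infinite. For linear illness costs, and a class of concave ones, we prove that the value function is submodular and concave in each coordinate. We construct an optimal feedback in which the treatment rate of each group is nonincreasing in the prevalence of every group.

The problem is nonconvex. Nevertheless, for linear illness costs and finitely many treatment levels, its global optimum can be approximated with work polynomial in $n$. Without noise or switching, an $\e$-optimal control is computed in time polynomial in the input size, in $1/\e$, and in the size of the rates and costs relative to the discount rate. When this last quantity and the number of regimes are fixed, switching is handled at the price of a factor quasi-polynomial in $1/\e$, and white noise by a randomized algorithm that is polynomial for each fixed $\e$. The main tool is a linear program that records only one- and two-dimensional marginal distributions and yet has no relaxation gap.
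\end{abstract}

\noindent{\bf Key words.} SIS network; switching diffusion; optimal treatment; submodularity; linear programming; curse of dimensionality.

\medskip
\noindent{\bf Brief Title.} Optimal Control of Hybrid SIS Networks

\section{Introduction}\label{sec:int}

This work studies the form and the computation of optimal treatment policies for an infection that confers no immunity and spreads among many interacting groups. The basic susceptible-infected-susceptible (SIS) model for this situation is due to Lajmanovich and Yorke \cite{LY}:
\begin{equation}\label{LY}
\dot I_k=(1-I_k)\sum_{j=1}^n\lambda_{kj}I_j-\gamma_kI_k,\qquad k=1,\dots,n.
\end{equation}
Here $I_k$ is the infected fraction of group $k$, $\lambda_{kj}$ is a contact rate, and $\gamma_k$ is the rate of recovery or replacement. For one group, white noise and Markovian switching were added to \eqref{LY} in \cite{Gray11} and \cite{Gray12}, respectively.

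Our starting point is the paper of Tran and Yin \cite{TY}. They combine both kinds of randomness for one group, let a decision maker raise the recovery rate, and compute policies by the Markov chain approximation method \cite{KD}. In their examples the cost of treatment is proportional to the number of patients. Their computations suggest that in each regime the maximal effort should be used when the prevalence is \emph{below} some level. Two questions arise. Is there a general law behind this pattern? And can optimal policies be computed for many groups, when a grid of mesh $h$ has $h^{-n}$ points?

The obstacle is nonconvexity. Already for one deterministic group, the necessary conditions may have several solutions; see \cite{GL}, and \cite{GKV} for a stochastic model. On networks, the survey \cite{NPP} describes efficient methods for static allocations that optimize an eigenvalue of the linearized model. Dynamic problems have been approached through the maximum principle \cite{KB}, through a particular solution of the Bellman equation \cite{Lorch}, and through rollout policies. In particular, Watkins and Pappas \cite{WP} use submodular minimization to optimize the current action against a fixed future policy. For positive \emph{linear} systems with linear costs, Rantzer \cite{Ran} solves the Bellman equation by linear programming. We know of no earlier algorithm that approximates the globally optimal dynamic treatment of \eqref{LY}, on an arbitrary network, with work polynomial in $n$.

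We answer both questions for the infinite-horizon discounted problem with per-patient costs and a separate control constraint for each group. Theorem \ref{thm:str} shows that the marginal cost of infection in any group is nonincreasing in the prevalence of every group, and that an optimal feedback has the same property. Theorem \ref{thm:lp} uses this structure to show that, after time discretization and without white noise, the joint distribution of the groups can be dropped from the linear programming formulation with no loss. Theorem \ref{thm:main}, the main result, gives approximation algorithms that are polynomial in $n$, for linear illness costs and finitely many treatment levels. None of these results needs symmetry, weak coupling, or a subcritical epidemic. Unlike \cite{TY}, we do not stop the process at a positive eradication level. Example \ref{ex:cut} shows that such stopping can destroy the monotonicity.

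Several ingredients are known. Preservation of submodularity under minimization is due to Topkis \cite{Top}. The rearrangement arguments go back to Lorentz \cite{Lor} and Fan and Lorentz \cite{FL}; see also \cite{MS}. Minimizing a submodular function through its marginals is the idea of Lov\'asz \cite{Lov} and Bach \cite{Bach}. That idea does not apply directly to a whole control sequence, in which our cost is not submodular (Remark \ref{rem:not}). Lions and Seeger \cite{LS} study transport systems that preserve decreasing solutions. Without noise or switching, the gradient of our value function formally solves such a system, and we borrow their one-sided mollification and their use of extremal solutions.

Section \ref{sec:for} states the problem and describes the optimal feedback. Section \ref{sec:alg} develops the algorithms. Section \ref{sec:ex} contains examples, and Section \ref{sec:fur} some further remarks. The proofs are collected in the appendix.

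\section{Formulation}\label{sec:for}

Let $\al(\cdot)$ be a Markov chain on $\M=\{1,\dots,m_0\}$ with generator $\Lambda$, and let $w(\cdot)$ be an independent $n$-dimensional Brownian motion. The filtration is the usual augmentation of the one generated by $\al$, $w$, and an independent source of random numbers available at time $0$. The controlled system is
\begin{equation}\label{sde}
dI_k=b_k(I,\al,C)\,dt+\sg_k(\al)I_k(1-I_k)\,dw_k,\qquad I(0)=x\in[0,1]^n,\quad\al(0)=\ell,
\end{equation}
where
$$b_k(x,\ell,c)=(1-x_k)(A_\ell x)_k-(\gamma_k(\ell)+c_k)x_k,\qquad A_\ell=(\lambda_{kj}(\ell)).$$
A control $C(\cdot)$ is admissible if it is progressively measurable with values in $\U=\U_1\times\dots\times\U_n$. For $n=1$, \eqref{sde} is the treatment model of \cite{TY}. The running cost is
$$F(x,\ell,c)=f(x,\ell)+\sum_{k=1}^n x_k\,\kappa_k(\ell,c_k).$$
The function $\kappa_k$ is the cost of illness and treatment per unit of prevalence in group $k$, and $f$ allows for an additional nonlinear cost of illness. For a discount rate $\delta>0$, put
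$$J(x,\ell,C)=\E_{x,\ell}\int_0^\infty e^{-\delta t}F(I(t),\al(t),C(t))\,dt,\qquad V(x,\ell)=\inf_CJ(x,\ell,C).$$
A control is $\e$-optimal if $J\le V+\e$.

Vectors are ordered coordinatewise, $e_k$ is the $k$th unit vector, and $\one=(1,\dots,1)$. Lipschitz constants refer to the maximum norm.

\begin{defn}
The class $\CC_d$ consists of the continuous nondecreasing functions $v:[0,1]^d\to[0,\infty)$ such that
\begin{equation}\label{dc}
v(y+z)-v(y)\le v(x+z)-v(x)\quad\text{whenever }0\le x\le y\le y+z\le\one.
\end{equation}
\end{defn}

For continuous $v$, \eqref{dc} holds if and only if $v$ is concave in each coordinate and submodular, that is, $v(x\wedge y)+v(x\vee y)\le v(x)+v(y)$. This is seen by changing one coordinate at a time. Such functions are called directionally concave \cite{MS}.

We assume the following throughout.
\begin{itemize}
\item[(A)]
\begin{enumerate}
\item The rates $\lambda_{kj}(\ell)$ and $\gamma_k(\ell)$ are nonnegative.
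\item Each $\U_k\subset[0,\infty)$ is nonempty and compact, and $\kappa_k(\ell,\cdot)$ is continuous and nonnegative.
\item Each $f(\cdot,\ell)$ is Lipschitz and belongs to $\CC_n$.
\end{enumerate}
\end{itemize}

\begin{rem}\label{rem:norm}
Dividing $\lambda,\gamma,c,\sg^2,\Lambda,\delta$, and $F$ by one constant changes the unit of time and leaves $V$ unchanged. We choose the unit so that, for all $k$ and $\ell$, the numbers
$$\delta,\quad\sum_j\lambda_{kj}(\ell),\quad\gamma_k(\ell)+\max\U_k,\quad\sg_k^2(\ell),\quad|\Lambda_{\ell\ell}|,\quad\sum_j\max_{c}\kappa_j(\ell,c),\quad\sup f,$$
and the Lipschitz constant of $f$, are at most $1$. Thus $F\le2$, and $1/\delta$ measures the rates and costs relative to the discount rate. If each group has a bounded total contact rate and costs are counted per head of the whole population, this normalization does not depend on $n$.
\end{rem}

\begin{lem}\label{lem:wp}
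For each admissible control, \eqref{sde} has a unique solution in $[0,1]^n$. It stays in $(0,1]^n$ if it starts there. If $x\le x'$ and $C\ge C'$, the corresponding solutions satisfy $I\le I'$ almost surely.
\end{lem}

The first theorem identifies all optimal controls. It allows any of the $\sg_k(\ell)$ to vanish.

\begin{thm}\label{thm:str}
Assume {\rm(A)}.
\begin{itemize}
\item[\rm(a)] $V(\cdot,\ell)\in\CC_n$ for each $\ell$. In particular, on $(0,1]^n$ the left partial derivative $p_k(x,\ell)=\partial_k^-V(x,\ell)$ is finite, nonnegative, and nonincreasing in every coordinate of $x$.
\item[\rm(b)] Let $x\in(0,1]^n$. An admissible control is optimal if and only if, for each $k$ and almost every $(t,\omega)$, $C_k(t)$ minimizes $\kappa_k(\al(t),c)-c\,p_k(I(t),\al(t))$ over $c\in\U_k$.
\item[\rm(c)] The feedback
\begin{equation}\label{fb}
c_k^*(x,\ell)=\max\,\operatorname*{argmin}_{c\in\U_k}\big\{\kappa_k(\ell,c)-c\,p_k(x,\ell)\big\}
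\end{equation}
is nonincreasing in every coordinate of $x$. For $x\in(0,1]^n$, equation \eqref{sde} with $C=c^*(I,\al)$ has a strong solution $I^x$, and every adapted solution is optimal. The solutions can be chosen so that $x\le x'$ implies $I^x\le I^{x'}$ almost surely.
\end{itemize}
\end{thm}

\section{Numerical Algorithm}\label{sec:alg}

We first discretize time in a way that preserves $\CC_n$. We then solve the discrete problem without forming a grid in $[0,1]^n$.

\subsection{Approximation in Time}

Let $\Delta>0$ be a small time step. Choose matrices $B_\ell$ with
\begin{equation}\label{B}
(1-\Delta)(e^{\Delta A_\ell}-\Id)\le B_\ell\le e^{\Delta A_\ell}-\Id\quad\text{entrywise}.
\end{equation}
Their row sums are at most $2\Delta$. A step consists of treatment, infection, noise, and switching, in this order. The first two are the maps
$$\Theta_k(x,\ell,c)=\big(1-\Delta(\gamma_k(\ell)+c_k)\big)x_k,\qquad
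\Psi_k(z,\ell)=1-(1-z_k)\prod_{j=1}^n\big(1-(B_\ell)_{kj}z_j\big).$$
Let $Y^\ell(t;z)$ solve $dY_k=\sg_k(\ell)Y_k(1-Y_k)\,dw_k$ with $Y(0)=z$, and let $(q_{\ell\ell'})=\Id+\Delta\Lambda$. Starting from $v_0=0$, define
\begin{equation}\label{dp}
\begin{aligned}
u_r(z,\ell)&=(1-\delta\Delta)\sum_{\ell'}q_{\ell\ell'}\,\E\,v_r\big(Y^\ell(\Delta;\Psi(z,\ell)),\ell'\big),\\
G_r(x,\ell,c)&=\Delta F(x,\ell,c)+u_r(\Theta(x,\ell,c),\ell),\\
v_{r+1}(x,\ell)&=\min_{c\in\U}G_r(x,\ell,c).
\end{aligned}
\end{equation}
Thus $v_r$ is the optimal cost of the scheme with $r$ steps to go.

\begin{thm}\label{thm:time}
Assume {\rm(A)}. There are constants $\Delta_0,K>0$, depending only on $m_0$, such that the following hold for $\Delta\le\Delta_0$, $N\ge1$, and $T=N\Delta$.
\begin{itemize}
\item[\rm(a)] All the functions $v_r(\cdot,\ell)$ and $u_r(\cdot,\ell)$ belong to $\CC_n$.
\item[\rm(b)] $|V-v_N|\le\mathcal E:=2e^{-\delta T}/\delta+Ke^{3T}\sqrt\Delta$. Suppose an admissible control takes a value $c^m$ on each interval $[m\Delta,(m+1)\Delta)$, $m<N$, with
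$$\E\big[G_{N-1-m}(I(m\Delta),\al(m\Delta),c^m)-v_{N-m}(I(m\Delta),\al(m\Delta))\big]\le\eta.$$
Then it is $(2\mathcal E+N\eta)$-optimal.
\item[\rm(c)] If $m_0=1$ and $\sg=0$, then $|V-v_N|\le\mathcal E_0:=2e^{-\delta T}/\delta+K(1+T)^2\Delta$. If a sequence $c^0,\dots,c^{N-1}$ costs at most $v_N(x)+\eta$ in the scheme, the corresponding piecewise constant control, continued arbitrarily after $T$, is $(2\mathcal E_0+\eta)$-optimal from $x$.
\end{itemize}
\end{thm}

The bounds do not depend on $n$. In (c) there is also no exponential factor in $T$, although the disease-free state may be unstable. This is the reason for using the matrix exponential in \eqref{B}.

\subsection{A Linear Program in the Marginal Distributions}

When $\sg=0$ and $f=0$, a step of \eqref{dp} splits into operations on one or two coordinates. We treat all problems built from such operations.

\begin{defn}
A \emph{staged problem} on $[0,1]^d$ is a finite rooted tree with three kinds of nodes. Each node $s$ has a value function $W_s$.
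\begin{itemize}
\item[(i)] An \emph{infection node} has one child $s'$, indices $k\ne j$, and a $2$-Lipschitz function $g\in\CC_2$ with values in $[0,1]$. Here $W_s(x)=W_{s'}(x_{-k},g(x_k,x_j))$.
\item[(ii)] A \emph{treatment node} has one child $s'$, an index $k$, and a finite nonempty set of options $O_s\subset[0,1]^2$. Here $W_s(x)=\min_{(\theta,\pi)\in O_s}\{\pi x_k+W_{s'}(x_{-k},\theta x_k)\}$.
\item[(iii)] A \emph{chance node} has children $s'$ with weights $q_{s'}\ge0$ of sum at most $1$. Here $W_s=\sum_{s'}q_{s'}W_{s'}$. A leaf is a chance node with no children.
\end{itemize}
The notation $(x_{-k},z)$ means $x$ with its $k$th coordinate replaced by $z$. We write $W$ for the value at the root, $\omega_s$ for the product of the weights on the path from the root to $s$, and $H$ for the largest number of nodes on a branch.
\end{defn}

Given $\eta\in(0,1)$, put $h=\eta/(4H^2)$ and $S_h=\{(1+h)^{-i}:0\le i\le M\}$, where $M$ is the least integer with $(1+h)^{-M}\le\eta/(2H5^H)$. Then $M=O(H^3/\eta^2)$. For $a\in[0,1]$, let $\lceil a\rceil$ be the least point of $S_h$ that is at least $a$.

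The unknowns of the linear program are probability vectors. There is one vector $\mu_{s,k}$ on $S_h$ for each node and coordinate. There is also a vector $\nu_s$ on $S_h\times S_h$ for each infection node, and on $S_h\times O_s$ for each treatment node. The program is
\begin{equation}\label{lp}
\text{minimize}\quad\sum_{\text{treatment nodes }s}\omega_s\sum_{a,\,(\theta,\pi)}\pi a\;\nu_s(a,(\theta,\pi))
\end{equation}
subject to these linear constraints.
\begin{itemize}
\item At the root, $\mu_{s,k}$ is the point mass at $\lceil x_k\rceil$ for every $k$.
\item At an infection node, $\nu_s$ has marginals $\mu_{s,k}$ and $\mu_{s,j}$, and $\mu_{s',k}$ is its image under $(a,b)\mapsto\lceil g(a,b)\rceil$.
\item At a treatment node, $\nu_s$ has first marginal $\mu_{s,k}$, and $\mu_{s',k}$ is its image under $(a,(\theta,\pi))\mapsto\lceil\theta a\rceil$.
\item Every other marginal passes unchanged from a node to its children.
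\end{itemize}
The constraints do not require the vectors $\nu_s$ to come from one joint law. The next theorem says that this freedom never lowers the cost.

\begin{thm}\label{thm:lp}
For every staged problem and every $x\in[0,1]^d$, the optimal value ${\rm LP}(x)$ of \eqref{lp} satisfies
$$W(x)\le{\rm LP}(x)\le W(x)+\eta.$$
\end{thm}

\begin{rem}\label{rem:not}
The total cost is not submodular in the decisions. Three successive treatments of one group, followed by a linear cost, give $\theta_1\theta_2\theta_3x_k$. For positive arguments this is strictly supermodular in each pair, and no reversal of the orders makes it submodular. The proof of Theorem \ref{thm:lp} instead rearranges the distributions anew at each node, using both the concavity and the submodularity of $W_s$.
\end{rem}

\subsection{Complexity Results}

For the algorithms we add one assumption.
\begin{itemize}
\item[(B)] The sets $\U_k$ are finite, $f=0$, and the data and the initial state are rational.
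\end{itemize}
Linear illness costs remain allowed, as part of $\kappa_k$. Let $\mathsf L$ be the length of the input in bits, with $A_\ell$, $\U_k$, and $\kappa_k$ listed explicitly. The rate $\delta$ is normalized as in Remark \ref{rem:norm}.

\begin{thm}\label{thm:main}
Assume {\rm(A)} and {\rm(B)}, and let $\e\in(0,1)$.
\begin{itemize}
\item[\rm(a)] Let $m_0=1$ and $\sg=0$. A deterministic algorithm computes an $\e$-optimal piecewise constant control, and a number within $\e$ of $V(x)$, in time polynomial in $\mathsf L$, $1/\delta$, and $1/\e$.
\item[\rm(b)] Let $\sg=0$. There is an $\e$-optimal policy that reads $(I,\al)$ at finitely many equally spaced times. Its total computing time along any trajectory is at most
$$\mathsf L^{K_0}\exp\big(K_1\log^2(2/\e)\big),$$
where $K_0$ is an absolute constant and $K_1$ depends only on $\delta$ and $m_0$.
\item[\rm(c)] For arbitrary $\sg$ there is a randomized $\e$-optimal policy of the same kind that uses at most $(2\sum_k|\U_k|)^{K_2}$ operations, where $K_2$ depends only on $\delta$, $m_0$, and $\e$. Here an operation is a real arithmetic operation or comparison, an evaluation of an elementary function, or a uniform or Gaussian sample.
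\end{itemize}
In each case, optimality is relative to all admissible controls of the continuous-time problem.
\end{thm}

\section{Examples}\label{sec:ex}

\begin{exm}
Let $n=1$, and let $F(i,\ell,c)$ be $1+\ell i+\ell ic^2$ or $1+\ell i+\ell ic$, as in the first and third experiments of \cite[Example 5.1]{TY}. Both costs satisfy (A). By Theorem \ref{thm:str}, each regime has a level $L(\ell)\in[0,1]$ such that $c^*(i,\ell)=\max\U$ for $i<L(\ell)$, while $c^*(\cdot,\ell)$ is smaller and nonincreasing above $L(\ell)$. For the unstopped problem, the pattern observed in \cite{TY} therefore holds for all parameters and all generators $\Lambda$.
\end{exm}

\begin{exm}
On any network, take $\U_k=\{0,\bar c_k\}$ with $\bar c_k>0$, and $\kappa_k(\ell,c)=a_k+\pi_kc$ with $a_k,\pi_k\ge0$. The feedback \eqref{fb} treats group $k$ exactly on $\{x:p_k(x,\ell)\ge\pi_k\}$. This set contains every positive state below any of its points. Hence a rise of prevalence anywhere never starts treatment in group $k$. Intuitively, a cure is worth less when reinfection is more likely.

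A smoothed version of the time to eradication can be charged through $f(x)=\min\{1,\sum_k\rho_kx_k/\xi\}$, where $\rho_k\ge0$ and $\xi>0$. This function satisfies (A), so the same conclusion holds.
\end{exm}

\begin{exm}\label{ex:cut}
Stopping when $I$ reaches a level $\xi\in(0,1)$ is different. We use unnormalized units. Let $n=1$, $\M=\{1,2\}$, $\lambda=\sg=0$, $\gamma=1$, $\U=\{0,1\}$, $\Lambda_{12}=1$, and $\Lambda_{21}=0$. Take $F(i,1,c)=\pi ic$ and $F(i,2,c)=i$, with $\pi>0$ small. In regime $1$, a nonincreasing feedback on $(\xi,1]$ either equals $1$ near $\xi$ or vanishes identically.

In the first case, start from $\xi+s$ in regime $1$. The feedback costs at least a positive constant times $s$ as $s\to0$. Never treating costs $O(s^2)$, since both the time to stopping and the probability of an earlier switch are $O(s)$.

In the second case, start from $1$ in regime $1$. Always treating lowers the expected cost incurred in regime $2$ by a positive amount independent of $\pi$, and adds a cost $O(\pi)$.

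So for small $\pi$, no nonincreasing feedback is optimal for the stopped problem.
\end{exm}

\section{Further Remarks}\label{sec:fur}

The saturation that makes SIS control nonconvex also gives its value function decreasing increments, provided treatment is paid for per patient. This one property yields both the monotone feedback and the algorithms. The polynomials in Theorem \ref{thm:main} have high degree, and we make no claim about practical running times. We do not know whether the dependence on $\e$ in parts (b) and (c) can be made polynomial. Shared treatment budgets, noise in the between-group contact rates, and the vaccination model of \cite{TY} are not covered by our proofs.

\appendix
\section{Proofs of results}

Constants in $O(\cdot)$ depend only on $m_0$ unless we say otherwise.

\para{Proof of Lemma \ref{lem:wp}.}
Replace the state in the coefficients by its projection onto the cube. The resulting equation is globally Lipschitz. Where $I_k\notin[0,1]$, its diffusion coefficient vanishes and its drift does not point outward, so the solution stays in the cube. The equation for $I_k$ is linear in $I_k$, with bounded random coefficients and a nonnegative forcing term. Hence $I_k$ is at least $x_k$ times a positive exponential.

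On $\{I_k>I_k'\}$, the difference of the $k$th drifts is at most $\sum_j\lambda_{kj}(\al)(I_j-I_j')^+$, and the diffusion coefficients differ by at most $I_k-I_k'$. It\^o's formula and Gronwall's inequality give $\E\sum_k((I_k-I_k')^+)^2=0$. \qed

\begin{lem}\label{lem:cl}
The class $\CC_d$ is closed under nonnegative linear combinations and uniform limits. Moreover, the following hold for $v\in\CC_d$.
\begin{itemize}
\item[\rm(a)] If $g_1,\dots,g_d\in\CC_{d'}$ take values in $[0,1]$, then $v\circ g\in\CC_{d'}$.
\item[\rm(b)] Let $O\subset[0,1]^2$ be compact and nonempty. Then
$$\widetilde v(x)=\min_{(\theta,\pi)\in O}\{\pi x_k+v(x_{-k},\theta x_k)\}$$
belongs to $\CC_d$. There are a lattice $\Sigma=\{(a,z):a\ge0,\ \theta_-a\le z\le\theta_+a\}$ and a submodular function $D$ on $\Sigma$, with $D(a,\theta a)\le\pi a$ for $(\theta,\pi)\in O$, such that
\begin{equation}\label{D}
\widetilde v(x)=\min_{z:\,(x_k,z)\in\Sigma}\{D(x_k,z)+v(x_{-k},z)\}.
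\end{equation}
\item[\rm(c)] $\PP_t^\ell v(x):=\E\,v(Y^\ell(t;x))$ belongs to $\CC_d$.
\item[\rm(d)] If $v$ is $L$-Lipschitz, then $\E|v(X)-v(X')|\le L\max_k\E|X_k-X_k'|$ for all random vectors $X,X'$ in the cube.
\end{itemize}
\end{lem}

\begin{proof}
The first assertion is immediate.

(a) Take $x,y,z$ as in \eqref{dc}, and put $z'=g(y+z)-g(y)\ge0$. Then $g(x)\le g(y)$ and $g(x)+z'\le g(x+z)$. Therefore
$$v(g(y)+z')-v(g(y))\le v(g(x)+z')-v(g(x))\le v(g(x+z))-v(g(x)).$$

(b) The function $\widetilde v$ is continuous and nondecreasing. It is concave in each coordinate, as a minimum of such functions. The expression being minimized is concave in $(\theta,\pi)$, so $O$ may be replaced by its convex hull. Let $\psi:[\theta_-,\theta_+]\to[0,1]$ describe the lower boundary of this hull. Set $D(a,z)=a\psi(z/a)$ and $D(0,0)=0$. This gives \eqref{D}, and $D$ is convex and positively homogeneous.

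Let $y,y'\in\Sigma$ be incomparable. They are linearly independent, and the slopes of $y\wedge y'$ and $y\vee y'$ lie between their slopes. Since $y\wedge y'+y\vee y'=y+y'$, there are $t,t'\in[0,1]$ with
$$y\wedge y'=ty+t'y',\qquad y\vee y'=(1-t)y+(1-t')y'.$$
Thus $\Sigma$ is a lattice, and sublinearity shows that $D$ is submodular. Finally, let $z,z'$ attain \eqref{D} at $x,x'$. Using $z\wedge z'$ at $x\wedge x'$ and $z\vee z'$ at $x\vee x'$ shows that $\widetilde v$ is submodular.

(c) The coordinates of $Y$ are independent, so it suffices to let one of them move. Its flow preserves order. Hence monotonicity, submodularity, and concavity in the other coordinates are preserved. For concavity in the moving coordinate we use a device from filtering theory; compare \cite{Ast}.

Let $a$ be the initial value of that coordinate and $\widetilde w$ a Brownian motion. Put $\zeta_t=\exp(\sg\widetilde w_t-\sg^2t/2)$, $Z=a\zeta+1-a$, and $\widetilde Y=a\zeta/Z$. Then
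$$dZ=\sg\widetilde YZ\,d\widetilde w,\qquad d\widetilde Y=\sg\widetilde Y(1-\widetilde Y)(d\widetilde w-\sg\widetilde Y\,dt).$$
By Girsanov's theorem, with the other coordinates suppressed,
\begin{equation}\label{gir}
\E\,v(Y(t;a))=\E\big[Z_t\,v(a\zeta_t/Z_t)\big].
\end{equation}
The function $(Z,y)\mapsto Zv(y/Z)$ is concave, and $(Z_t,a\zeta_t)$ is affine in $a$. So \eqref{gir} is concave in $a$. The formula also gives continuity.

(d) Take interior points $z^i\downarrow0$ at which $v$ is differentiable. By \eqref{dc}, $\nabla v(z^i)$ increases to a vector $\rho\ge0$ with $\sum_k\rho_k\le L$, and $0\le\nabla v\le\rho$ almost everywhere. Hence $|v(x)-v(x')|\le\sum_k\rho_k|x_k-x_k'|$.
\end{proof}

Given finitely supported laws $\mu_1,\dots,\mu_d$ on the line, their \emph{quantile vector} is $X(t)=(X_1(t),\dots,X_d(t))$, $t\in(0,1)$, where $X_k$ is the nondecreasing quantile function of $\mu_k$. We use the following form of Lorentz's inequality \cite{Lor}.

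\begin{lem}\label{lem:lor}
Let $\phi$ be submodular on a sublattice $\Sigma$ of $\mathbb R^d$. Let $\nu$ be a finitely supported law on $\Sigma$, and $X$ the quantile vector of its marginals. Then $X\in\Sigma$ almost everywhere, and $\int_0^1\phi(X(t))\,dt\le\int\phi\,d\nu$.
\end{lem}

\begin{proof}
Consider the laws on $\Sigma$ that have the same marginals as $\nu$ and no larger mean of $\phi$. Among them choose one maximizing the mean of $(\sum_kx_k)^2$. If it charged two incomparable points, moving a little mass from them to their meet and join would strictly increase that mean and respect the constraints. So its support is a chain, and it is the law of $X$.
\end{proof}

\para{Proof of Theorem \ref{thm:time}.}
(a) For $\beta\in[0,1]$, the function $a+\beta b(1-a)$ of $(a,b)$ belongs to $\CC_2$. Each $\Psi_k$ is a composition of such functions. The minimization in \eqref{dp} consists of $n$ operations of the type in Lemma \ref{lem:cl}(b). So (a) follows from that lemma by induction.

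We record a consequence. Let $C:[0,\Delta]\to\U$ be measurable, with average $\bar C$. Choose the $c_k$ independently, each distributed as $C_k$ at a uniform time. Jensen's inequality, applied to $u_r$ one coordinate at a time, gives
\begin{equation}\label{jen}
v_{r+1}(x,\ell)\le\int_0^\Delta F(x,\ell,C(t))\,dt+u_r(\Theta(x,\ell,\bar C),\ell).
\end{equation}

(b) Each $Y_k$ is an order-preserving martingale, so $\E|Y_k(t;x)-Y_k(t;x')|=|x_k-x_k'|$. By Lemma \ref{lem:cl}(d), the noise does not increase Lipschitz constants. The maps $\Theta$, $\Psi$, and $F$ have Lipschitz constants at most $1$, $1+2\Delta$, and $2$. Hence $v_r$ has Lipschitz constant at most $(1+2\Delta)^r-1$. For $r\le N$, the suprema and Lipschitz constants of $v_r$ and $u_r$ are therefore $O(e^{2T})$.

Consider one step from $(x,\ell)$ under any admissible control, and write $Y=Y^\ell(\cdot\,;x)$. With $\chi(a)=a(1-a)$,
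$$I_k(t)-Y_k(t)=\int_0^tb_k\,ds+\int_0^t\sg_k(\ell)\big(\chi(I_k)-\chi(Y_k)\big)dw_k+\int_0^t\big(\sg_k(\al)-\sg_k(\ell)\big)\chi(I_k)\,dw_k.$$
For $t\le\Delta$, the last integral is $O(\Delta)$ in $L^2$. It vanishes outside an event of probability at most $\Delta$, so it is $O(\Delta^{3/2})$ in $L^1$. By Gronwall's inequality, $I_k-Y_k$ is $O(\Delta)$ in $L^2$. The middle integral is thus $O(\Delta^{3/2})$ in $L^2$. Since $\E|I_j(t)-x_j|=O(\sqrt\Delta)$ for all $j$, we obtain
\begin{equation}\label{loc}
I_k(\Delta)=Y_k(\Delta)+\Delta\,b_k(x,\ell,\bar C)+O(\Delta^{3/2})\quad\text{in }L^1.
\end{equation}
Similarly, $Y_k^\ell(\Delta;z)=Y_k(\Delta)+z_k-x_k+O(\Delta^{3/2})$ in $L^2$ for deterministic $z=x+O(\Delta)$. Also $\Psi_k(x,\ell)=x_k+\Delta(1-x_k)(A_\ell x)_k+O(\Delta^2)$. Consequently each coordinate of $I(\Delta)$ is within $O(\Delta^{3/2})$ in $L^1$ of the same coordinate of
\begin{itemize}
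\item[(i)] $Y^\ell\big(\Delta;\Psi(\Theta(x,\ell,c),\ell)\big)$, if $C$ is the constant $c$;
\item[(ii)] $\Theta(Z,\al(\Delta),\bar C)$ with $Z=Y^\ell(\Delta;\Psi(x,\ell))$, for every admissible $C$.
\end{itemize}
The variable $\al(\Delta)$ is independent of $w$, and its law is $(q_{\ell\ell'})_{\ell'}$ up to $O(\Delta^2)$. We now use Lemma \ref{lem:cl}(d), summed over the $m_0$ regimes. For constant $C=c$, (i) gives
$$\E\Big[\int_0^\Delta e^{-\delta t}F\,dt+e^{-\delta\Delta}v_r(I(\Delta),\al(\Delta))\Big]=G_r(x,\ell,c)+O(e^{2T}\Delta^{3/2}).$$
For arbitrary $C$, insert \eqref{jen} at $(Z,\al(\Delta))$ into the definition of $u_{r+1}$. Then (ii) gives
$$u_{r+1}(x,\ell)\le\E\Big[\int_0^\Delta e^{-\delta t}F\,dt+e^{-\delta\Delta}u_r(I(\Delta),\al(\Delta))\Big]+O(e^{2T}\Delta^{3/2}).$$
In both formulas $F$ is evaluated along $(I,\al,C)$. Both hold conditionally at each time $m\Delta$.

Iterate the second formula $N$ times. Since $u_0=0$ and $u_N-v_N=O(e^{2T}\sqrt\Delta)$, we get $v_N\le V+O(e^{3T}\sqrt\Delta)$. Iterating the first gives $J\le v_N+\mathcal E+N\eta$ for the controls in the statement, because the cost after $T$ is at most $2e^{-\delta T}/\delta$. A measurable selection of exact minimizers has $\eta=0$. This proves (b).

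(c) Consider one step from $x$, and put $d_k=\gamma_k+\bar C_k$. The equation reads $\dot I=AI-{\rm diag}(\beta(t))I$, where $\beta_k=(AI)_k+\gamma_k+C_k\in[0,2]$. Expand its solution by iterated variation of constants. The term containing no factor $A$ is
$$x_k\exp\Big(-\int_0^\Delta\beta_k\,dt\Big)=\big(1-\Delta d_k-(Bx)_k+O(\Delta^2)\big)x_k.$$
The sum of the other terms lies between $e^{-2\Delta}$ and $1$ times $((e^{\Delta A}-\Id)x)_k$. By \eqref{B} it equals $(1+O(\Delta))(Bx)_k$.

For the scheme, put $z=\Theta(x,\bar C)$. Then $1-\prod_j(1-B_{kj}z_j)=(1+O(\Delta))(Bx)_k$. It follows that, for an absolute constant $K'$, both $I(\Delta)$ and $\Psi(z)$ lie between $\Gamma^-(x)$ and $\Gamma^+(x)$, where
$$\Gamma_k^\pm(x)=\big(1-\Delta d_k-(Bx)_k\pm K'\Delta^2\big)x_k+(1\pm K'\Delta)(Bx)_k.$$
For small $\Delta$, the map $\Gamma^+$ is nondecreasing on the cube, and $\Gamma^+(y)\le\rho\,\Gamma^+(y/\rho)$ for $\rho\ge1$. We claim that, with powers taken coordinatewise and an absolute constant $K''$,
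\begin{equation}\label{pow}
\Gamma^+(x^{1-\Delta})\le e^{K''\Delta^2}\,\Gamma^-(x)^{1-\Delta}.
\end{equation}
Put $s=(Bx)_k$, $P_\pm=1-\Delta d_k-s\pm K'\Delta^2$, and $Q_\pm=1\pm K'\Delta$. We have $s\le(Bx^{1-\Delta})_k\le(2\Delta)^\Delta s^{1-\Delta}$, the second bound by H\"older's inequality. Using H\"older's inequality again,
\begin{align*}
\Gamma_k^+(x^{1-\Delta})&\le P_+x_k^{1-\Delta}+Q_+(2\Delta)^\Delta s^{1-\Delta}\\
&\le(P_-x_k+Q_-s)^{1-\Delta}\Big[P_-\Big(\frac{P_+}{P_-}\Big)^{1/\Delta}+2\Delta Q_-\Big(\frac{Q_+}{Q_-}\Big)^{1/\Delta}\Big]^\Delta.
\end{align*}
Since $P_+/P_-=1+O(\Delta^2)$ and $Q_+/Q_-=1+O(\Delta)$, the bracket is $1+O(\Delta)$. This proves \eqref{pow}.

Fix any measurable control. Let $x^m$ and $y^m$ be, in either order, the state $I(m\Delta)$ and the state of the scheme driven by the step averages of the control. Put $\rho_m=e^{K''m\Delta^2}$. Then $y^m\le\rho_m(x^m)^{1-\Delta}$. Indeed, this holds for $m=0$, and if it holds for $m$, then
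$$y^{m+1}\le\Gamma^+(y^m)\le\rho_m\Gamma^+\big((x^m)^{1-\Delta}\big)\le\rho_{m+1}\Gamma^-(x^m)^{1-\Delta}\le\rho_{m+1}(x^{m+1})^{1-\Delta}.$$
As $a^{1-\Delta}\le a+\Delta$ on $[0,1]$, we get $y_k^m-x_k^m\le1-\rho_m^{-1}+\Delta$. So the two trajectories differ by $O((1+T)\Delta)$ up to time $T$.

Write $X^m$ for the state of the scheme. The true cost on $[0,T]$ is then
$$\sum_{m<N}(1-\delta\Delta)^m\int_{m\Delta}^{(m+1)\Delta}F(X^m,C(t))\,dt+O((1+T)^2\Delta).$$
By \eqref{jen}, the sum is at least $v_N(x)$. For a control that is constant on each step, the sum is its cost in the scheme. Adding the cost after $T$ proves (c). \qed

\para{Proof of Theorem \ref{thm:str}.}
(a) Let $\Delta\to0$, and choose $N$ so that $T\to\infty$ and $e^{3T}\sqrt\Delta\to0$. By Theorem \ref{thm:time}, $v_N\to V$ uniformly, so $V(\cdot,\ell)\in\CC_n$. By concavity,
$$p_k(x,\ell)=\inf_{0<t\le1}\frac{V(x,\ell)-V(x-tx_ke_k,\ell)}{tx_k}\le\frac2{\delta x_k}.$$
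Thus $p_k$ is upper semicontinuous, and it is nonincreasing by \eqref{dc}. These two facts give
\begin{equation}\label{left}
p(y,\ell)\to p(x,\ell)\quad\text{as }y\to x\text{ with }y\le x.
\end{equation}

(b) Put $a_k(x_k,\ell)=\sg_k^2(\ell)x_k^2(1-x_k)^2$ and $\HH(x,\ell,p)=\min_{c\in\U}\{b(x,\ell,c)\cdot p+F(x,\ell,c)\}$. We first prove that
\begin{equation}\label{hjb}
\tfrac12\sum_ka_k\partial_{kk}V+\HH(x,\ell,p(x,\ell))+\Lambda V-\delta V=0
\end{equation}
in the sense of distributions on $(0,1)^n$.

Take $\Delta$ and $N$ as in (a), and fix $\ell$. Put $\phi=(1-\delta\Delta)\sum_{\ell'}q_{\ell\ell'}v_N(\cdot,\ell')$ and $\psi=\PP^\ell_\Delta\phi$. Both belong to $\CC_n$ and tend uniformly to $V(\cdot,\ell)$. The recursion \eqref{dp} is a contraction with factor $1-\delta\Delta$, so $|v_{N+1}-v_N|\le2\Delta e^{-\delta T}$. Therefore
\begin{equation}\label{three}
\frac{v_{N+1}-\psi}\Delta+\frac{\psi-\phi}\Delta+\frac{\phi-v_N}\Delta\to0\quad\text{uniformly}.
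\end{equation}
The third term tends to $\Lambda V-\delta V$. For a test function $\varphi$, the backward Kolmogorov equation gives
$$\int\varphi\,(\psi-\phi)\,dx=\int_0^\Delta\!\!\int\tfrac12\sum_k\partial_{kk}(a_k\varphi)\,\PP^\ell_t\phi\,dx\,dt.$$
This holds for smooth $\phi$, and hence for continuous $\phi$ by uniform approximation. So the second term of \eqref{three} tends to $\frac12\sum_ka_k\partial_{kk}V$ as a distribution.

The first term equals $\min_c\{F+[\psi(x+\Delta b+O(\Delta^2))-\psi(x)]/\Delta\}$. By \eqref{dc}, for small $s,t>0$, each difference quotient of $\psi$ in direction $k$ inside the box $[x-s\one,x+s\one]$ lies between
$$\frac{\psi(x+s\one+te_k)-\psi(x+s\one)}t\quad\text{and}\quad\frac{\psi(x-s\one)-\psi(x-s\one-te_k)}t.$$
Let $\Delta$, $s$, and $t$ tend to $0$ in this order. At every $x$ where $V$ is differentiable, the first term of \eqref{three} tends to $\HH(x,\ell,p(x,\ell))$. It is also locally bounded. Since $V$ is locally Lipschitz in the open cube, dominated convergence proves \eqref{hjb}.

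Let $\rho$ be a smooth probability density with compact support in $(0,1)^n$. Put $\rho_s=s^{-n}\rho(\cdot/s)$ and $V^s=V*\rho_s$. Fix $\eta>0$. For $s<\eta/2$, the function $V^s$ is smooth near $[\eta,1]^n$, and $V^s(x)$ involves only points below $x$. By \eqref{left}, as $s\to0$,
$$\nabla V^s\to p,\qquad\HH(\cdot,\ell,p)*\rho_s\to\HH(\cdot,\ell,p),$$
boundedly and at \emph{every} point of $[\eta,1]^n$. Moreover,
$$\big((a_k\partial_{kk}V)*\rho_s-a_k\partial_{kk}V^s\big)(x)=-\int\big(p_k(y)-p_k(x)\big)\,\partial_{y_k}\big[(a_k(y_k)-a_k(x_k))\rho_s(x-y)\big]dy.$$
We could subtract $p_k(x)$ here because the derivative has integral zero. That derivative is bounded in $L^1$ uniformly in $s$, so the right side tends to $0$ by \eqref{left}. Convolving \eqref{hjb} with $\rho_s$ now gives
$$\tfrac12\sum_ka_k\partial_{kk}V^s+\Lambda V^s-\delta V^s\to-\HH(x,\ell,p(x,\ell)),$$
boundedly and everywhere on $[\eta,1]^n$.

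Apply Dynkin's formula to $e^{-\delta t}V^s(I(t),\al(t))$, up to the earlier of a time $t_0$ and the exit time from $(\eta,1]^n$. Let $s\to0$. Then let $\eta\to0$ and $t_0\to\infty$, using Lemma \ref{lem:wp} and monotone convergence. The result is
$$J-V=\E\int_0^\infty e^{-\delta t}\sum_kI_k\Big[\kappa_k(\al,C_k)-C_kp_k(I,\al)-\min_{c\in\U_k}\{\kappa_k(\al,c)-c\,p_k(I,\al)\}\Big]dt.$$
Each bracket is nonnegative and each $I_k$ is positive. This proves (b).

(c) The largest minimizer of $\kappa_k(\ell,c)-cp$ is nondecreasing in $p$. It is right continuous in $p$, because the set of minimizers has a closed graph. Hence $c^*$ is Borel and nonincreasing in $x$. By \eqref{left} it is continuous along increasing sequences of states.

Let $C_k^0\equiv\max\U_k$. Let $I^m$ solve \eqref{sde} under $C^m$, and put $C^{m+1}=c^*(I^m,\al)$. By Lemma \ref{lem:wp} and induction, $C^m$ decreases to an admissible control $C$, and $I^m$ increases. By Gronwall's inequality, the limit of $I^m$ is the solution $I$ under $C$. Thus $C=c^*(I,\al)$, and $I$ is a strong solution. The same induction shows that each $I^m$, and hence $I$, is nondecreasing in $x$. Every adapted solution is optimal by (b). \qed

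\para{Proof of Theorem \ref{thm:lp}.}
By Lemma \ref{lem:cl}, every $W_s$ belongs to $\CC_d$.

\emph{Lower bound.} Fix a feasible point of \eqref{lp}. Let $X^s$ be the quantile vector of $(\mu_{s,k})_k$, and put $\overline W_s=\int_0^1W_s(X^s(t))\,dt$. We claim that
\begin{equation}\label{step}
\overline W_s\le
\begin{cases}
\overline W_{s'}&\text{at an infection node},\\
\int\pi a\,d\nu_s+\overline W_{s'}&\text{at a treatment node},\\
\sum_{s'}q_{s'}\overline W_{s'}&\text{at a chance node}.
\end{cases}
\end{equation}
Multiplying by $\omega_s$ and summing over the tree shows that the objective is at least $W(\lceil x_1\rceil,\dots,\lceil x_d\rceil)\ge W(x)$. The third line of \eqref{step} is an equality, so two cases remain.

At an infection node, put $Z(t)=g(X_k^s(t),X_j^s(t))$ and $Z'(t)=X_k^{s'}(t)$. Both are nondecreasing in $t$. For $\tau\in[0,1]$, the function $\min\{g,\tau\}$ is submodular by Lemma \ref{lem:cl}(a). Since rounding is upward, Lemma \ref{lem:lor} gives
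$$\int_0^1\min\{Z,\tau\}\,dt\le\int\min\{g,\tau\}\,d\nu_s\le\int_0^1\min\{Z',\tau\}\,dt.$$
Every nondecreasing $Z$ with values in $[0,1]$ satisfies
$$\int_0^uZ\,dt=\max_{\tau\in[0,1]}\Big\{\int_0^1\min\{Z,\tau\}\,dt-(1-u)\tau\Big\}.$$
It follows that
\begin{equation}\label{maj}
\int_0^u(Z'-Z)\,dt\ge0\quad\text{for all }u\in[0,1].
\end{equation}
Let $\beta(t)=\partial_k^-W_{s'}(X^{s'}(t))$, which is finite because the grid points are positive. The path $X^{s'}$ is nondecreasing in every coordinate. So, by \eqref{dc}, $\beta$ is a nonnegative nonincreasing step function. Up to a null set it is a nonnegative combination of indicators of intervals $(0,u)$. Since $X_{-k}^s=X_{-k}^{s'}$, concavity in the $k$th coordinate and \eqref{maj} yield
$$\overline W_{s'}-\overline W_s=\int_0^1\big[W_{s'}(X_{-k}^s,Z')-W_{s'}(X_{-k}^s,Z)\big]dt\ge\int_0^1\beta\,(Z'-Z)\,dt\ge0.$$

At a treatment node, take $D$ and $\Sigma$ from Lemma \ref{lem:cl}(b). Let $Z$ be the quantile function of $\theta a$ under $\nu_s$, so that $X_k^{s'}=\lceil Z\rceil$ almost everywhere. Apply Lemma \ref{lem:lor} to the law of $(a,\theta a)$. It gives $(X_k^s,Z)\in\Sigma$ and
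$$\int_0^1D(X_k^s,Z)\,dt\le\int D(a,\theta a)\,d\nu_s\le\int\pi a\,d\nu_s.$$
By \eqref{D} and monotonicity, $W_s(X^s)\le D(X_k^s,Z)+W_{s'}(X^{s'})$. Integration completes the proof of \eqref{step}.

\emph{Upper bound.} Starting from $x$, choose an optimal option at every treatment node, and let $x^s$ be the state at node $s$. Let $y^s$ be the state under the same options when the initial state and every update are rounded up. The point masses at these states and options are feasible for \eqref{lp}.

Put $a_0=\min S_h$, so that $\lceil a\rceil\le(1+h)a+a_0$. Suppose $y\le\rho x+\tau\one$ with $\rho\ge1$ and $\tau\ge0$. An infection map $g$ is nonnegative and, by \eqref{dc}, concave along rays from $0$. With $y'=y\wedge\rho x$, we get
$$g(y)\le g(y')+2\tau\le\rho\,g(y'/\rho)+2\tau\le\rho\,g(x)+2\tau.$$
The same bound holds for $a\mapsto\theta a$. So one rounded update replaces $(\rho,\tau)$ by at most $((1+h)\rho,\,4\tau+a_0)$. At every node, therefore,
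$$y^s\le(1+h)^Hx^s+5^Ha_0\one\le x^s+(\eta/H)\one.$$
The weights $\omega_s$ at any one depth sum to at most $1$, and $\pi\le1$. Hence this feasible point costs at most $W(x)+\eta$. \qed

\para{Proof of Theorem \ref{thm:main}.}
Choose an integer $T=O(\delta^{-1}\log(2/(\delta\e)))$ with $2e^{-\delta T}/\delta\le\e/8$. Choose $\Delta\le\Delta_0$, the reciprocal of an integer, so that $\mathcal E_0\le\e/4$ in case (a), and $\mathcal E\le\e/4$ in cases (b) and (c). In case (a), we can do so with $N=T/\Delta$ polynomial in $1/\delta$ and $1/\e$. In the other cases we can do so with $\log N=O(\log(2/\e))$, the constant depending on $\delta$ and $m_0$.

Let $\lambda_*$ be the least positive entry of $A_\ell$, if there is one. Every positive entry of $e^{\Delta A_\ell}-\Id$ is at least $(\Delta\lambda_*)^n/n!$. So a partial sum of the exponential series with polynomially many terms gives a rational matrix satisfying \eqref{B}.

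When $\sg=0$, the scheme is a staged problem with $d=2n$. One step in regime $\ell$ consists of the following $(n+1)^2$ nodes:
\begin{itemize}
\item for each $k$, a treatment node with options $\big(1-\Delta(\gamma_k(\ell)+c),\,\Delta\kappa_k(\ell,c)\big)$, $c\in\U_k$;
\item for each $j$, an infection node with $g(a,b)=b$, which copies $x_j$ into $x_{n+j}$;
\item for each $k$ and $j$, an infection node replacing $x_k$ by $x_k+(B_\ell)_{kj}x_{n+j}(1-x_k)$;
\item a chance node with weights $(1-\delta\Delta)q_{\ell\ell'}$.
\end{itemize}
The program \eqref{lp} can be written down in exact rational arithmetic and solved \cite{Kha} in time polynomial in the size of the tree, the length of its data, and the reciprocal of the accuracy.

Decisions are recovered one at a time. Suppose no branching precedes a treatment node, and all earlier treatment nodes have a single option. Restrict this node to each of its options in turn. Each restriction is a staged problem, and the least of their values is the unrestricted value. Solve \eqref{lp} for each of them with accuracy $\eta'$, and keep an option with the least result. By Theorem \ref{thm:lp}, this raises the exact value by at most $\eta'$.

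(a) The tree is a path with $N(n+1)^2$ nodes. Fix its $nN$ decisions in order, with $\eta'=\e/(2nN)$. The resulting sequence costs at most $v_N(x)+\e/2$, so it is $\e$-optimal by Theorem \ref{thm:time}(c). The value of the unrestricted program is within $\e$ of $V(x)$.

(b) In this part and the next, constants also depend on $\delta$. Put $\eta=\e/(2N)$. By Theorem \ref{thm:time}(b), it suffices to minimize $G_r(x,\ell,\cdot)$ to within $\eta$ at each of the $N$ observed states.

Form the tree with $r+1$ steps that starts in regime $\ell$. Delete everything that follows the $(R+1)$st change of regime. A change has probability at most $\Delta$ per step, and the cost along a branch is at most $T$. For any choice of decisions, the deletion therefore lowers the cost by at most
$$T\binom N{R+1}\Delta^{R+1}\le\frac{T^{R+2}}{(R+1)!}.$$
This is at most $\eta/2$ for some $R=O(\log(2/\e))$. The number of remaining nodes is at most
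$$(n+1)^2N(1+m_0N)^R=(n+1)^2\exp\big(O(\log^2(2/\e))\big).$$
Fix the first $n$ decisions as above, with $\eta'=\eta/(2n)$. The total loss is at most $\eta$. The observed state enters the programs only through its rounded coordinates.

(c) Now $\Delta$, $N$, and $T$ are constants depending on $\delta$, $m_0$, and $\e$. Put $\bar n=\sum_k|\U_k|$. We prove the following by induction on $r\le N$. Given $(x,\ell)$ and $\eta\in(0,1)$, a number of operations polynomial in $\bar n/\eta$ suffices to find, with probability at least $1-\eta$, the value $v_r(x,\ell)$ to within $\eta$. For $r\ge1$ we also find an $\eta$-minimizer of $G_{r-1}(x,\ell,\cdot)$. The degree of the polynomial may depend on $r$. The case $r=0$ is trivial.

Assume the assertion for $r$, and write $G=G_r(x,\ell,\cdot)$, so that $0\le G\le T$. By \eqref{gir}, a coordinate of $Y^\ell(\Delta;\cdot)$ started from $a$ can be sampled as $a\zeta/(a\zeta+1-a)$. Here $\log\zeta$ is Gaussian with variance $\sg_k^2(\ell)\Delta$ and mean $\pm\sg_k^2(\ell)\Delta/2$, the plus sign having probability $a$. Average the approximate values of $v_r$ over independent samples. By Hoeffding's inequality and a union bound, this evaluates any $G(c)$ to within $\eta'$, with failure probability at most $\eta'$, in a number of operations polynomial in $\bar n/\eta'$.

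The function $G$ is submodular on $\U$. Indeed, $u_r$ is submodular, $\Theta_k$ depends on $c$ only through $c_k$ and is nonincreasing in it, and $F$ is additive in the $c_k$. We minimize $G$ by the subgradient method of \cite{Bach}, keeping track of the errors.

Describe a law on each $\U_k$ by its tail probabilities $1\ge s_{k,1}\ge\dots\ge s_{k,|\U_k|-1}\ge0$. Let $\widehat G(s)$ be the mean of $G$ under the quantile vector of these laws. By Lemma \ref{lem:lor}, this is the least mean over all couplings. Hence $\widehat G$ is convex, and $\min\widehat G=\min G$.

Sort the entries of $s$ in decreasing order, breaking ties within a group by level. Starting from the least control, raise one level at a time in this order. This produces a chain of at most $\bar n$ controls, and $\widehat G(s)$ is a convex combination of the values of $G$ on the chain. The function $\widehat G$ is affine on the full-dimensional set of vectors with this ordering. Its gradient there is the vector of increments of $G$ along the chain, which is therefore a subgradient at $s$.

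Errors of size $\eta'\le1$ in the values of $G$ change the product of this subgradient with any $s-s'$ by at most $2\bar n\eta'$. The feasible set has Euclidean diameter at most $\sqrt{\bar n}$, and the computed subgradients have norm at most $(T+2)\sqrt{\bar n}$. Projection onto the feasible set is isotonic regression. After $i$ steps of the projected subgradient method, some iterate therefore satisfies
$$\widehat G(s)\le\min G+\bar n(T+2)/\sqrt i+2\bar n\eta'.$$
Return the queried control with the least computed value, together with that value. This adds an error of at most $2\eta'$. Take $i$ of order $(\bar n(T+2)/\eta)^2$ and $\eta'=\eta/(8\bar ni)$. A union bound over the at most $\bar ni$ evaluations completes the induction.

Finally, use this procedure at each observed state, with fresh random numbers and $\eta=\e/(2N(1+T))$. The expected loss in each step is at most $(1+T)\eta=\e/(2N)$. By Theorem \ref{thm:time}(b), the policy is $\e$-optimal. \qed

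\end{document}
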